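\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Lower bounds for splitting methods in TV deblurring]{Lower bounds in the image size for splitting methods in total variation deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Splitting methods for total variation (TV) deblurring alternate shrinkage with exact linear solves, each of which couples all pixels. We show that, in the worst case, the number of steps must still grow polynomially with the side $n$ of the image. For color images, with $n$ a large power of two and fidelity weight $\mu\ge n^2$, we construct an explicit signed periodic blur on which relative error $\epsilon$ requires $\Omega(\min\{n,(n/\epsilon)^{2/3}\})$ steps. This holds for every method composed of finite differences, the blur, exact solves with penalties $\beta\le\mu$, and position-independent pixelwise maps with bounded Lipschitz constants. If the pixelwise maps are odd, a factor-two approximation requires $\Omega(n^{1/3})$ steps with no bound on the Lipschitz constants or the penalties. On a grayscale convolution with $\mu\ge n^2$, the symmetric alternating minimization algorithm of Lei and Xie needs $\Omega(n/\sqrt{\log n})$ iterations for a factor-two approximation, at every fixed penalty. Its stated size-independent bound therefore fails. Finally, for general grayscale operators accessed through products and exact solves, and a known bound $C$ on the optimal value, the deterministic query complexity of error $\epsilon C$, $\epsilon\le1$, is $\Theta(\min\{n^2,(n/\epsilon)^{2/3}\})$.
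\end{abstract}

\maketitle

\section{Introduction}
Many solvers for total variation (TV) deblurring use two operations: a pixelwise shrinkage, and an exact solve with the matrix $D^TD+\frac{\mu}{\beta}\cK^T\cK$. Here $D$ is the discrete gradient, $\cK$ the blur, $\mu$ the fidelity weight and $\beta$ a penalty. For a periodic blur the solve costs a few fast Fourier transforms. Examples are the alternating minimization (AM) method FTVd for grayscale and color images \cite{ftvd,ftvd-color}, the split Bregman method or ADMM \cite{go}, and the symmetric AM algorithm of Lei and Xie \cite{lx}. In this paper we ask how few of these operations can suffice.

Since the solve is global, one may hope for an iteration count that does not depend on the size of the image. For denoising in the continuum scaling, Jacobs, L\'eger, Li and Osher \cite{jllo} proved such a count. For a general $\cK$ on an $n\times n$ image, \cite[Theorem 4.2]{lx} states that absolute error $\varepsilon$ is reached within
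\begin{equation}\label{claimed}
\max\big\{16\sqrt C\,\|z^0-z^*\|\,\varepsilon^{-3/2}-1,\ 1\big\}
\end{equation}
iterations with $\beta=32C/\varepsilon^2$. Here $C$ bounds the penalized objective along the run, and $z^*$ solves the penalized problem. For $z^0=0$ we have $\|z^*\|\le C$, so the count depends only on $C/\varepsilon$. However, the proof treats a sum of $n^2$ pixel norms as $1$-Lipschitz, whereas its Lipschitz constant is $n$. The standard analysis of smoothing and penalty methods \cite{bt-smooth,papa} gives $O(nC/\varepsilon)$ iterations. This leaves the question of how much of the factor $n$ can be removed by a better analysis, penalty schedule or algorithm.

The closest lower bounds concern black-box problems. They cover linear equations \cite{nem}, general convex functions with proximal oracles \cite{ws}, and smooth minimization over the $\ell_1$ ball \cite{guzman}. For matrix games, Kornowski and Shamir \cite{ks} proved that $\widetilde\Omega(\epsilon^{-2/3})$ matrix--vector products are needed, and Wu and Fang \cite{wf} extended this to randomized algorithms. Upper bounds with matching exponents were found by Karmarkar, O'Carroll and Sidford \cite{kos} for games, and by Ouyang \cite{ouyang} for quadratics over the $\ell_1$ ball. These results do not answer our question. A lower bound for products need not survive exact solves. Moreover, black-box arguments hide the operator from the algorithm, while a convolution is revealed by its response to one impulse per channel.

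We prove the following.
\begin{itemize}
\item We construct an explicit periodic cross-channel blur for color images, with $n$ a large power of two. For $\mu\ge n^2$, every splitting computation (Definition \ref{def-split}) with bounded gain and penalties $\beta\le\mu$ needs $\Omega(\min\{n,(n/\epsilon)^{2/3}\})$ steps for relative error $\epsilon$. Its parameters may be chosen with full knowledge of the solution. For odd pixelwise maps, a variant gives $\Omega(n^{1/3})$ steps for a factor-two approximation with unrestricted gain and penalties.
\item For $\mu\ge n^2$ and any fixed $\beta$, the symmetric AM algorithm needs $\Omega(n/\sqrt{\log n})$ iterations for a factor-two approximation on a grayscale convolution. This refutes \eqref{claimed}, and shows that the factor $n$ in the corrected bound is sharp up to $\sqrt{\log n}$.
\item For general grayscale operators, we determine up to constants the deterministic number of products and exact solves needed, with arbitrary penalties. It is $\min\{n^2,(n/\epsilon)^{2/3}\}$ for error $\epsilon C$, where $\epsilon\le1$ and $C$ bounds the optimal value. Randomization saves at most a factor $O(\log^{1/3}(2/\epsilon))$. The lower bounds are the new part; the upper bound adapts the idea of \cite{ouyang}.
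\end{itemize}
The hard kernels are signed, widely supported and dependent on $n$. We make no claim about any fixed Gaussian or motion blur, and we do not optimize constants.

Section \ref{sec2} fixes the notation and the two models of computation. Section \ref{sec3} constructs the cross-channel blur. Section \ref{sec4} states and proves the theorems, and Section \ref{sec5} lists what remains open.

\section{Preliminaries}\label{sec2}
\subsection{TV model}
Pixels are the points $p=(i,j)\in\Z_n^2$. An \emph{array} $v$ is a function from the pixels to a Euclidean space, and $v(i,\cdot)$ is its $i$-th row. We write $|v(p)|$ for the norm at one pixel, $\|v\|$ for the Euclidean norm of the array, and $\|v\|_1=\sum_p|v(p)|\le n\|v\|$. Grayscale images take values in $\R$ and color images in $\R^3$. We set $(a\otimes b)(i,j)=a(i)b(j)$.

Let $D_1$ and $D_2$ be the periodic forward differences in $i$ and $j$. Put $D=(D_1,D_2)$, $\cL=D^TD$ and $\cL_2=D_2^TD_2$, so that $\|\cL\|\le8$. The problem is
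\begin{equation}\label{TV}
\Phi^*=\min_x\Big\{\Phi(x):=\TV(x)+\frac\mu2\|\cK x-f\|^2\Big\},\qquad \TV(x):=\|Dx\|_1 .
\end{equation}
As in \cite{lx}, we assume that the null spaces of $\cK$ and $D$ meet only at zero. Then $\cW_\beta:=\cL+\frac\mu\beta\cK^T\cK$ is invertible for every $\beta>0$.

\subsection{The symmetric alternating minimization algorithm}
The penalized objective is
$$\Psi(x,z)=\|z\|_1+\frac\beta2\|z-Dx\|^2+\frac\mu2\|\cK x-f\|^2 .$$
Its minimizer in $x$ is $x(z)=\cW_\beta^{-1}(D^Tz+\frac\mu\beta\cK^Tf)$. Write $F(z):=\Psi(x(z),z)=\|z\|_1+q(z)$. The function $q\ge0$ is a convex quadratic with gradient $\beta(z-Dx(z))$. Its Hessian is $\beta M$, where $M=I-D\cW_\beta^{-1}D^T$ and $0\preceq M\preceq I$. Let $z^*$ minimize $F$, and let $F^*=F(z^*)$. Taking $z=Dx$ in $\Psi$, and using $t\le\frac\beta2t^2+\frac1{2\beta}$ at each pixel, gives respectively
\begin{equation}\label{sandwich}
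\|z^*\|_1\le F^*\le\Phi^*,\qquad \Phi(x(z))\le F(z)+\frac{n^2}{2\beta}.
\end{equation}

The symmetric AM algorithm \cite[Algorithm 2]{lx} starts from $\widehat z^1=z^0$ and computes
\begin{equation}\label{sam}
z^k=\arg\min_z\Psi(x(\widehat z^k),z),\qquad x^k=x(z^k),\qquad \widehat z^{k+1}=z^k+\tau_k(z^k-z^{k-1}).
\end{equation}
The $\tau_k\in[0,1]$ are the FISTA weights, with $\tau_1=0$. We read the initialization printed in \cite{lx} as $z^0=Df$, and we also allow $z^0=0$. The iteration is FISTA for $F$ with step $1/\beta$. By \cite[Lemma 2.3]{fista},
\begin{equation}\label{three}
F(z^k)+\frac\beta2\|z^k-u\|^2\le F(u)+\frac\beta2\|\widehat z^k-u\|^2\qquad\text{for all }u .
\end{equation}
By \cite[Theorem 4.4]{fista}, $F(z^k)-F^*\le2\beta\|z^0-z^*\|^2/(k+1)^2$. If $\Phi^*\le C$, $z^0=0$ and $\beta=n(k+1)/(2C)$, then \eqref{sandwich} gives
\begin{equation}\label{corrected}
\Phi(x^k)-\Phi^*\le\frac{2nC}{k+1}.
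\end{equation}

\subsection{Two models of computation}
The first model restricts the operations but hides nothing.

\begin{definition}\label{def-split}
A splitting computation of length $k$ and gain $A\in[1,\infty]$ is a list of arrays $v^0=f,v^1,\ldots,v^k$ whose last entry, the output, is an image. Each $v^t$ with $t\ge1$ is obtained in one of two ways.
\begin{itemize}
\item[(S1)] One of $D$, $D^T$, $\cK$, $\cK^T$, $\cW_\beta^{-1}$, $\frac\mu\beta\cW_\beta^{-1}\cK^T$ is applied to an earlier array. The penalty $\beta$ may depend on $t$.
\item[(S2)] $v^t(p)=G_t(v^0(p),\ldots,v^{t-1}(p))$ at every pixel $p$, where $G_t$ is $A$-Lipschitz and does not depend on $p$. For $A=\infty$ the map $G_t$ is arbitrary.
\end{itemize}
\end{definition}

There is no condition on how the penalties and the maps $G_t$ are chosen, so adaptive and random choices are covered. An iteration of \eqref{sam}, or of FTVd with any continuation, takes $O(1)$ steps with gain $O(1)$. The same holds for ADMM when consecutive penalties have a bounded ratio. In all these examples the maps $G_t$ are odd.

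The second model hides $\cK$ but allows any computation.

\begin{definition}\label{def-query}
A query algorithm receives $n$, $\mu$, a grayscale image $f$ and a number $C\ge\Phi^*$. It learns about the matrix $\cK\in\R^{n^2\times n^2}$ only through queries. A query returns one of $\cK b$, $\cK^Tb$, $\cW_\beta^{-1}b$, for an image $b$ and a penalty $\beta>0$ of the algorithm's choice.
\end{definition}

\section{A hard cross-channel blur}\label{sec3}
We identify $\R^3$ with $\R\times\mathbb C$. A color image is then a pair $x=(u,v)$ of a real and a complex image. Inner products and transposes are always the real ones. Let $(Tx)(i,j)=x(i-1,j)$.

Our blur will not distinguish a thin bar in the real channel from a faint, widely spread pattern in the complex channel, generated by the two ends of the bar. The bar has much smaller total variation than the pattern. To build it, however, a method has to carry information along the bar, and each step carries information across only a few rows.

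Let $\Pi$ be a real periodic convolution that is an orthogonal projection and annihilates constants. Let $U$ be a unitary complex convolution, regarded as an isometry from real to complex images. For real images $w$ and $\eta$, define
\begin{equation}\label{defK}
\begin{gathered}
Ew=\tfrac12\big((I+T)\Pi w,\ (I-T)U\Pi w\big),\qquad Q=EE^T,\qquad \cK=I-Q,\\
\widetilde E\eta=\tfrac12\big((I-T)\eta,\ (I+T)U\eta\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem-K}
The operator $\cK$ is a periodic cross-channel convolution and an orthogonal projection. It fixes constant images and commutes with $\cL$ and $\Pi$. Moreover $\cK E=0$, $\cK\widetilde E=\widetilde E$ and $\|\widetilde E\eta\|=\|\eta\|$.
\end{lemma}
\begin{proof}
The parallelogram law gives $\|Ew\|=\|\Pi w\|$ and $\|\widetilde E\eta\|=\|\eta\|$. Hence $E$ is a partial isometry, and $Q$ is the orthogonal projection onto its range. Both $E$ and $E^T$ commute with translations, and therefore with real scalar convolutions. Also $E^T$ annihilates constants. Finally,
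$$E^T\widetilde E=\tfrac14\Pi\big[(I+T^{-1})(I-T)+(I-T^{-1})(I+T)\big]=0.\qedhere$$
\end{proof}

For $U$ we use the classical chirp sequences \cite{chu}. For even $r$, put $c_r(a)=r^{-1/2}e^{\pi\mathrm ia^2/r}$ on $\Z_r$. Its translates are orthonormal, because $\sum_ae^{2\pi\mathrm iab/r}=0$ for $b\ne0$. Convolution with $c_r$ is therefore unitary.

Let $n$ and $\ell$ be powers of two with $16\ell\le n$, and put $r=n/(8\ell)$ and $m=rn$. The main example uses the following choices.
\begin{itemize}
\item The kernel of $U$ equals $c_r(a)c_n(j)$ at $(4\ell+8\ell a,j)$ and vanishes elsewhere. Its nonzero values have modulus $m^{-1/2}$.
\item The projection $\Pi$ acts on each row. It keeps the frequencies $\xi\in[n/4,3n/4]$ other than $\xi=n/2$. On its range, $2I\preceq\cL_2\preceq4I$.
\end{itemize}
To measure the spread of information, let $d(i)=\operatorname{dist}(i,\ell+4\ell\Z)$ and
$$\|v\|_*^2=\sum_i(4/5)^{2d(i)}\|v(i,\cdot)\|^2 .$$
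The next lemma is a weighted resolvent estimate in the manner of Combes and Thomas \cite{ct}.

\begin{lemma}\label{lem-local}
In the main example, every operator in {\rm(S1)} with $\beta\le\mu$ has norm at most $14$ with respect to $\|\cdot\|_*$. Moreover $\|\cK\|_*\le4$.
\end{lemma}
\begin{proof}
We have $\|T^{\pm1}\|_*\le5/4$. If an operator preserves each residue class of rows modulo $4\ell$, its weighted norm is at most its Euclidean norm. This applies to $U$, $U^T$, $\Pi$, $D_2$ and $D_2^T$. Hence $\|E\|_*,\|E^T\|_*\le9\sqrt2/8$, so $\|Q\|_*\le3$ and $\|\cK\|_*\le4$. Likewise $\|D\|_*,\|D^T\|_*\le4$.

Let $Z$ be symmetric, act within rows, and satisfy $Z\succeq aI$ with $a\ge1$. A Neumann series around $2I+Z$ gives
$$\|(2I+Z-T-T^{-1})^{-1}\|_*\le\frac1{2+a-5/2}\le\frac2a .$$
Put $\gamma=\mu/\beta\ge1$. We apply this with $Z=\cL_2+\gamma I$, $a=\gamma$, and with $Z=\cL_2+I-\Pi$, $a=1$. By Lemma \ref{lem-K} and $\Pi Q=Q$,
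$$\cW_\beta^{-1}=(\cL+\gamma I)^{-1}\cK+(\cL+I-\Pi)^{-1}Q,\qquad \gamma\cW_\beta^{-1}\cK^T=\gamma(\cL+\gamma I)^{-1}\cK .$$
Since $\cL=2I-T-T^{-1}+\cL_2$, these have weighted norms at most $14$ and $8$.
\end{proof}

\section{Complexity analysis}\label{sec4}
In this section, $c>0$ is a sufficiently small absolute constant and $n_0$ is a sufficiently large one. Our main result covers all splitting computations on a single instance.

\begin{theorem}\label{thm-color}
Let $n\ge n_0$ be a power of two, and let $k\ge1$.
\begin{itemize}
\item[(a)] Let $1\le A<\infty$ and $k\log(2A)\le cn$. There are a periodic cross-channel convolution $\cK$ and a color image $f$ with the following property. For every $\mu\ge n^2$, the output $x$ of every splitting computation of length at most $k$, with gain $A$ and penalties $\beta\le\mu$, satisfies
$$\Phi(x)-\Phi^*\ge\frac{c\,n}{(k\log(2A))^{3/2}}\,\Phi^* .$$
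\item[(b)] Let $k\le cn$. There are a periodic cross-channel convolution $\cK$ and a color image $f$ with the following property. For every $\mu\ge n^2$, the output $x$ of every splitting computation of length at most $k$, with odd maps $G_t$, any gain and any penalties, satisfies
$$\Phi(x)\ge\frac{c\sqrt n}{k^{3/2}}\,\Phi^* .$$
\end{itemize}
In both parts $\cK$ is an orthogonal projection that fixes constants, and $f$ is nonconstant, so $\Phi^*>0$.
\end{theorem}

For bounded gain, part (a) gives the lower bound $\Omega(\min\{n,(n/\epsilon)^{2/3}\})$ for relative error $\epsilon$. Gain polynomial in $n$ weakens it only by a factor $O(\log n)$. For the iteration \eqref{sam} we obtain a larger power of $n$, already in grayscale.

\begin{theorem}\label{thm-sam}
Let $n\ge n_0$ and $1\le k\le cn/\sqrt{\log n}$. There are a grayscale periodic convolution $\cK$ and an image $f$ with the following property. For all $\mu\ge n^2$, $\beta>0$ and $z^0\in\{0,Df\}$, the iterates \eqref{sam} satisfy
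$$\Phi^*\le4,\qquad \Psi(x^t,z^t)\le\frac{\beta}{32k^2},\qquad \Phi(x^t)\ge\frac{c\,n}{k\sqrt{\log n}}\qquad(1\le t\le k).$$
\end{theorem}

\begin{remark}
Take $z^0=0$, $C=4$ and $\varepsilon=1$ in \eqref{claimed}, so that $\beta=128$. Since $\|z^*\|\le4$, the stated count is below $128$. With $k=128$, Theorem \ref{thm-sam} meets the hypothesis $\Psi(x^t,z^t)\le C$; its proof gives this bound for every $t\ge1$. Yet $\min_{t\le128}\Phi(x^t)$ tends to infinity with $n$. Thus \cite[Theorem 4.2]{lx} does not hold as stated. The $O(1/k^2)$ rate for the penalized problem in \cite{lx} is unaffected.
\end{remark}

In the query model the exponent $2/3$ is exact.

\begin{theorem}\label{thm-query}
Let $n\ge n_0$, $C>0$ and $0<\epsilon\le1$. Consider the task of finding $x$ with $\Phi(x)-\Phi^*\le\epsilon C$ on every instance with $\Phi^*\le C$.
\begin{itemize}
\item[(a)] A deterministic query algorithm needs at least $c\min\{n^2,(n/\epsilon)^{2/3}\}$ queries in the worst case.
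\item[(b)] A randomized query algorithm with success probability at least $1/2$ needs at least $c\min\{n^2,(n/\epsilon)^{2/3}\log^{-1/3}(2/\epsilon)\}$ queries in the worst case.
\item[(c)] Some deterministic query algorithm uses $O(\min\{n^2,(n/\epsilon)^{2/3}\})$ queries.
\end{itemize}
Parts {\rm(a)} and {\rm(b)} hold even when $\cK$ is known to be doubly stochastic.
\end{theorem}

\begin{remark}
Part {\rm(c)} counts queries only. Its algorithm solves auxiliary convex programs between queries, and we do not claim that it is a splitting computation. The hard operators in {\rm(a)} and {\rm(b)} are not required to be convolutions.
\end{remark}

\subsection{Proof of Theorem \ref{thm-color}}
We combine a finite-speed argument, of the kind used in decentralized optimization \cite{scaman}, with dual certificates.

\begin{proof}[Proof of part {\rm(a)}]
Choose a power of two $\ell$ with $63k\log(2A)\le\ell<126k\log(2A)$. For small $c$ we have $16\ell\le n$. Let $\cK$ be the main example of Section \ref{sec3}.

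\emph{Step 1: the data.} On $\Z_n$ define
$$\chi(j)=(-1)^j,\qquad \phi(j)=\chi(j)\,\frac4{n^2}\Big|\sum_{t=0}^{n/4-1}e^{2\pi\mathrm itj/n}\Big|^2,\qquad \varphi=\phi-\frac\chi n .$$
The Fej\'er kernel $\chi\phi$ is a probability vector with maximum $1/4$ at $j=0$. The frequencies of $\phi$ lie in $(n/4,3n/4)$, and its component at frequency $n/2$ is $\chi/n$. Hence $\varphi=\Pi\phi$, and
$$\|\varphi\|_1\le2,\qquad 1/8\le\varphi(0)\le\|\varphi\|\le1/2 .$$
Set
$$w=\one_{[0,2\ell-1]}\otimes\varphi,\qquad x^\flat=\Big(\one_{[-2\ell,2\ell]}\otimes\frac\chi n,\ 0\Big),\qquad x^\circ=x^\flat+\big(\tfrac12(I+T)w,\ 0\big),$$
and let $f=\cK x^\circ$.

We call the rows $|i|\le2\ell$ the \emph{strip}. The image $x^\circ$ vanishes outside it. Inside, row $i$ of the real channel is $\chi/n+t_i\varphi$. Here $t_i=0$ for $i<0$, $t_0=t_{2\ell}=1/2$, and $t_i=1$ otherwise. Each such row is $\chi$ times a probability vector, so it contributes exactly $2$ to $\|D_2x^\circ\|_1$. Consecutive rows differ in five places, each time by at most $1$ in $\ell_1$ norm. Therefore
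\begin{equation}\label{upper}
\Phi^*\le\TV(x^\circ)\le2(4\ell+1)+5=8\ell+7 .
\end{equation}

\emph{Step 2: rows $\ell$ and $-\ell$ of the output nearly agree.} For an array $v$, let $e(v)=\|v-T^{2\ell}v\|_*$. Since $\cK E=0$, we have $f=\cK x^\sharp$, where
$$x^\sharp=x^\circ-Ew=x^\flat-\Big(0,\ \tfrac12U\big((\one_{\{0\}}-\one_{\{2\ell\}})\otimes\varphi\big)\Big).$$
Here $\|x^\sharp\|^2\le(4\ell+1)/n+1/8\le1$. The real channel of $x^\sharp-T^{2\ell}x^\sharp$ is supported on the rows $[-2\ell,-1]\cup[2\ell+1,4\ell]$. Its complex channel is supported on the rows in $2\ell\Z$. On all these rows $d(i)\ge\ell$, so $e(f)\le8(4/5)^\ell$.

The operators in (S1) commute with $T$. By Lemma \ref{lem-local}, they multiply $e$ by at most $14$. In a step (S2) the same map is used at $p$ and at its translate, so $e(v^t)^2\le A^2\sum_{s<t}e(v^s)^2$. Thus each step multiplies $\sum_se(v^s)^2$ by at most $(15A)^2$. By the choice of $\ell$, the output $x=(u,v)$ satisfies
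\begin{equation}\label{agree}
\|u(\ell,\cdot)-u(-\ell,\cdot)\|\le e(x)\le8(4/5)^\ell(15A)^k\le\frac1{128}.
\end{equation}

\emph{Step 3: variation outside the strip.} Put $R=\|\cK x-f\|$. Split $\TV(x)=\TV_{\rm in}+\TV_{\rm out}$ according to whether the pixel lies in the strip. Let $y=\widetilde E(\one_{[-\ell,\ell-1]}\otimes\cL_2\varphi)$. Then $\cK y=y$ and $\|y\|\le\sqrt{8\ell}$. Moreover
$$\langle y,x\rangle=\tfrac12\big\langle\cL_2\varphi,\ u(-\ell,\cdot)-u(\ell,\cdot)\big\rangle+\langle\zeta,D_2v\rangle,$$
where $\zeta=\frac12(I+T)U(\one_{[-\ell,\ell-1]}\otimes D_2\varphi)$.

The rows $-\ell,\ldots,\ell-1$ are distinct modulo $8\ell$, so $U$ sends them to disjoint sets of rows. Hence $|\zeta(p)|\le\|D_2\varphi\|_1/\sqrt m\le4/\sqrt m$ at every pixel. Also $\zeta$ is supported on the rows $[3\ell,5\ell]+8\ell\Z$, which avoid the strip. On the other hand,
$$\langle y,f\rangle=\langle y,x^\circ\rangle=-\tfrac12\langle\cL_2\varphi,\varphi\rangle\le-\|\varphi\|^2\le-\frac1{64}.$$
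We have $\langle y,f\rangle=\langle y,x\rangle-\langle y,\cK x-f\rangle$ and $\|\cL_2\varphi\|\le2$. So \eqref{agree} gives
$$\frac1{64}\le\frac1{128}+\frac4{\sqrt m}\TV_{\rm out}+\sqrt{8\ell}\,R .$$
As $8\ell m=n^2$, this means that $\TV_{\rm out}\ge\sqrt m/512-nR/4$.

\emph{Step 4: variation inside the strip.} Every real vector $a$ on $\Z_n$ satisfies $\|D_2a\|_1\ge-\langle\chi,D_2a\rangle=2\langle\chi,a\rangle$. Since $\Pi\chi=0$, we have $\cK x^\flat=x^\flat$. Therefore
$$\TV_{\rm in}\ge2n\langle x^\flat,x\rangle=2n\langle x^\flat,x^\circ\rangle+2n\langle x^\flat,\cK x-f\rangle\ge8\ell+2-2nR .$$

Combining Steps 3 and 4 with \eqref{upper} and $\mu\ge n^2$, we obtain
$$\Phi(x)-\Phi^*\ge\frac{\sqrt m}{512}-5-\frac94nR+\frac12(nR)^2\ge\frac{\sqrt m}{512}-8 .$$
Since $m\ge2n$, this is at least $\sqrt m/1024$ for $n\ge n_0$. The result follows from $\sqrt m=n/\sqrt{8\ell}$ and $\Phi^*\le15\ell$.
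\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
Call an array \emph{alternating} if $v(i,j+1)=-v(i+1,j)$ for all $i,j$. For an alternating image, the values at the four neighbors of a pixel cancel in pairs. Hence $\cL x=4x$. The parallelogram law also gives $|Dx(p)|\ge|x(p)|$, so
$$\|x\|_1\le\TV(x)\le4\|x\|_1 .$$
An alternating array is determined by its \emph{profile} $\bar v=v(\cdot,0)$, and every profile occurs. We have $\|v\|_1=n\|\bar v\|_1$ and $\|v\|^2=n\|\bar v\|^2$.

Choose a power of two $\ell$ with $k+2\le\ell\le6k$. For small $c$, the number $r=n/(4\ell)$ is an even integer. In \eqref{defK}, let $\Pi$ project onto the alternating images. Let the kernel of $U$ equal $c_r(a)$ at $(4\ell a,0)$ and vanish elsewhere. Let $w$ and $\eta$ be alternating, with profiles $\one_{[0,2\ell-1]}$ and $\one_{[-\ell,\ell-1]}$. Put $x^\circ=(\frac12(I+T)w,0)$ and $f=\cK x^\circ$. Then $\Phi^*\le8\ell n$.

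The operators in (S1) commute with translations and the maps $G_t$ are odd, so every array in the computation is alternating. On alternating images, $\Pi=I$ and
$$\cW_\beta^{-1}=\tfrac14Q+(4+\mu/\beta)^{-1}\cK\qquad\text{for every }\beta>0 .$$
Thus a step (S1) moves the support of a profile by at most one position modulo $4\ell$. A step (S2) creates no new support, because $G_t(0)=0$. The profile of $x^\circ-Ew$ is supported on $2\ell\Z$, and $f=\cK(x^\circ-Ew)$. So the profile of the output $x$ is supported within distance $k+1<\ell$ of $2\ell\Z$. In particular $\bar x(\pm\ell)=0$.

Let $y=\widetilde E\eta$. The real channel of $\bar y$ is supported at $\pm\ell$, and its complex channel is bounded by $r^{-1/2}$. Also $\|\bar y\|=\sqrt{2\ell}$ and $\langle\bar y,\bar f\rangle=\langle\bar y,\bar x^\circ\rangle=-1/2$. With $R=\|\cK x-f\|$, the identity $\cK y=y$ gives
$$\frac12\le\frac{\|\bar x\|_1}{\sqrt r}+\sqrt{\frac{2\ell}n}\,R .$$
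Hence $\Phi(x)\ge n\sqrt r/2-nR+(nR)^2/2\ge n\sqrt r/4$. It follows that $\Phi(x)\ge\sqrt n\,\Phi^*/(64\ell^{3/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-sam}}
\begin{proof}
Put $s=\lfloor n^2/(768k^2)\rfloor$ and $\nu=\sqrt{6\log n/s}$. For small $c$ we have $1/n\le\nu\le1/54$. Draw $\xi_1,\ldots,\xi_s$ independently and uniformly from $\Z_n^2$, and let
$$\psi(p)=\frac1s\sum_{a=1}^s\cos(2\pi\xi_a\cdot p/n).$$
Then $\psi(0)=1$. For $p\neq0$, Hoeffding's inequality gives $\Pr(|\psi(p)|>\nu)\le2n^{-3}$. So we can fix the frequencies such that $|\psi(p)|\le\nu$ for all $p\ne0$.

Let $\cK$ be the orthogonal projection onto the frequencies $0,\pm\xi_1,\ldots,\pm\xi_s$. Let $\delta$ be the unit impulse at the origin, and let $f=\cK\delta$. Then
$$\Phi^*\le\TV(\delta)\le4,\qquad \rho^2:=\|Df\|^2\le8\cdot\frac{3s}{n^2}\le\frac1{32k^2}.$$

Since $\cK f=f$, we have $F(0)\le\Psi(f,0)=\beta\rho^2/2$. Taking $u=0$ in \eqref{three} gives $F(z^1)+\frac\beta2\|z^1\|^2\le\beta\rho^2$. For $t\ge2$ take $u=z^{t-1}$. By induction, using $\tau_1=0$ and $\tau_t\in[0,1]$,
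$$F(z^t)+\frac\beta2\|z^t-z^{t-1}\|^2\le F(z^1)\le\beta\rho^2 .$$
This proves the bound on $\Psi(x^t,z^t)=F(z^t)$ for every $t\geq1$. It also gives $\|z^t\|\le\sqrt2\,t\rho$ and $\|Dx^t-z^t\|\le\sqrt2\rho$. So $\|Dx^t\|\le2\sqrt2\,k\rho\le1/2$ for $t\le k$.

Now let $x$ be any image with $\|Dx\|\le1/2$, and put $R=\|\cK x-f\|$. We have $\cK\cL\psi=\cL\psi$ and $\|\cL\psi\|\le8(1+\nu n)\le16\nu n$. Also $\|D\delta\|=2$, and $|D(\psi-\delta)(p)|\le3\nu$ at every pixel. Therefore
$$3\le\langle\cL\psi,\delta\rangle=\langle D\psi,Dx\rangle-\langle\cL\psi,\cK x-f\rangle\le1+3\nu\TV(x)+16\nu nR .$$
It follows that
$$\Phi(x)\ge\frac2{3\nu}-6nR+\frac12(nR)^2\ge\frac2{3\nu}-18\ge\frac1{3\nu}\ge\frac{c\,n}{k\sqrt{\log n}}.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{thm-query}}
We first isolate a problem about a hidden subspace. Write $y=(y',y'')$ for vectors in $\R^s\times\R^s$, and $P_V$ for the orthogonal projection onto $V$. Part (i) below uses the resisting oracle technique \cite{nem}. Part (ii) uses a conditioning argument similar to the one for Wishart matrices in \cite{bhsw}.

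\begin{lemma}\label{lem-hidden}
Let $N\ge1$ and $s=8N$. Suppose that a procedure makes $N$ adaptive products with $P_V$, where $V\subset\R^{2s}$ and $P_Ve_1\ne0$, and returns a linear combination $y$ of the answers with $y'_1=1$.
\begin{itemize}
\item[(i)] If the procedure is deterministic, there is a $V$ for which $\|y''\|\ge s^{-1/2}$, although $V$ contains a vector $(v,0)$ with $v_1=1$ and $\|v\|_\infty\le2$.
\item[(ii)] Let $V$ be the range of a standard Gaussian $2s\times(s+1)$ matrix. Then $V$ contains a vector $(g,0)$ with $g\sim\mathcal N(0,I_s)$. For every procedure, randomized or not, $\Pr\big(\|y''\|\le1/(200\sqrt s)\big)\le1/10$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We choose orthonormal vectors $u_{-N},\ldots,u_N\in\R^s$ with $u_0=e_1$, and read indices modulo $2N+1$. The vectors
$$b_j=\tfrac12(u_j+u_{j+1},\ u_j-u_{j+1})$$
are then orthonormal. Let $V$ be their span. It contains $\sum_jb_j=(v,0)$, where $v=\sum_ju_j$ and $v_1=1$.

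When the $t$-th query arrives, choose $u_t$ and then $u_{-t}$. Each is taken orthogonal to the previously chosen $u_j$ and to both halves of the first $t$ queries. Each is also taken to vanish at every coordinate where the sum of the previously chosen $u_j$ has modulus at least $1$. That sum has squared norm at most $2N$, so there are at most $2N$ such coordinates. In total there are at most $6N<s$ linear conditions, and the choice is possible. It ensures that $\|v\|_\infty\le2$.

The $t$-th query is orthogonal to all $b_j$ other than $b_{-t},\ldots,b_{t-1}$. These are already determined, so it can be answered consistently. Thus $y=\sum_ja_jb_j$ with $a_N=0$ and $(a_{-1}+a_0)/2=y'_1=1$. Going around the cycle, $\sum_j|a_j-a_{j-1}|\ge2$. Since $y''=\frac12\sum_j(a_j-a_{j-1})u_j$, we get $\|y''\|\ge(2N+1)^{-1/2}\ge s^{-1/2}$.

(ii) To obtain $g$, apply the upper block of the Gaussian matrix to a unit null vector of the lower block. For the second claim, fix the random bits of the procedure. Let $\Pr_1$ be the stated law. Let $\Pr_0$ be the law under which $V$ is the range of a standard Gaussian $2s\times s$ matrix.

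Under $\Pr_0$, let $a^T$ be the first row of this matrix and $G$ its lower block. Every $y\in V$ satisfies $y'_1=a^TG^{-1}y''$. The norm of a row of $G^{-1}$ is the reciprocal of the distance from a column of $G$ to the span of the other columns. By rotation invariance, $\|G^{-T}a\|$ therefore has the law of $\|a\|/|\xi|$, with $\xi\sim\mathcal N(0,1)$ independent of $a$. So the event $\mathcal E=\{\|y''\|\le1/(200\sqrt s)\}$ satisfies
$${\Pr}_0(\mathcal E)\le\Pr\big(|\xi|\le\|a\|/(200\sqrt s)\big)\le1/200 .$$

We now compare the two laws of the answers. The span $X$ of the first $j$ queries and answers is invariant under $P_V$, and $P_V$ is known on it. We may therefore assume that the next query $u$ is a unit vector in $X^\perp$. Inductively, $\dim X=2j$, and given the past, $V\cap X^\perp$ is a uniformly random subspace of $X^\perp$ of dimension $\dim V-j$. The answer is
$$P_Vu=tu+\sqrt{t(1-t)}\,w .$$
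Here $w$ is a uniform unit vector in $X^\perp\cap u^\perp$, independent of $t$. With $\alpha=(s-j)/2$, the law of $t$ is $\mathrm{Beta}(\alpha,\alpha)$ under $\Pr_0$ and $\mathrm{Beta}(\alpha+\frac12,\alpha-\frac12)$ under $\Pr_1$. The plane spanned by $u,w$ is invariant and meets $V$ in a line. The conditional law of $V$ is invariant under the orthogonal maps that fix $X$, $u$ and $w$ pointwise. This continues the induction.

The likelihood ratio of this step is
$$\frac{\Gamma(\alpha)^2}{\Gamma(\alpha+\frac12)\Gamma(\alpha-\frac12)}\sqrt{\frac t{1-t}}.$$
The prefactor is at most $1$, by log-convexity of $\Gamma$. So the conditional second moment under $\Pr_0$ is at most $\alpha/(\alpha-1)$. The likelihood ratio of all $N$ answers then has second moment at most
$$\prod_{j=0}^{N-1}\frac{s-j}{s-j-2}=\frac{s(s-1)}{(s-N)(s-N-1)}\le2 .$$
The event $\mathcal E$ is determined by the answers. By the Cauchy--Schwarz inequality, ${\Pr}_1(\mathcal E)\le\sqrt{2/200}=1/10$.
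\end{proof}

We also need Kashin's theorem \cite{kashin}: there is an absolute constant $\kappa>0$ such that, whenever $m\ge2s$, some linear isometry $H:\R^s\to\R^m$ satisfies $\|Ha\|_1\ge\kappa\sqrt m\,\|a\|$ for all $a$.

\begin{proof}[Proof of parts {\rm(a)} and {\rm(b)}]
Consider an algorithm that makes at most $k$ queries, where $1\le k\le n^2/1200$. We may assume that it returns some image within this budget on every input. Put $N=k+3$ and $s=8N$.

\emph{Step 1: the instance.} Call a pixel a \emph{site} if both coordinates lie in $\{2,4,\ldots,2\lfloor n/2\rfloor\}$. Impulses at distinct sites have gradients with disjoint supports. So an image $x$ supported on the sites satisfies $\|Dx\|=2\|x\|$ and $\TV(x)=\theta\|x\|_1$, where $\theta=2+\sqrt2$. There are at least $n^2/9\ge4s$ sites. Divide them into groups of sizes $s$, $s$ and $m$, where $m\ge\max\{2s,n^2/18\}$.

Let $\iota y$ and $x^\flat$ be the images supported on the sites with values $(y',-y',\sqrt2Hy'')$ and $(\lambda\one,\lambda\one,0)$ on these groups. The number $\lambda>0$ is chosen below. Then
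\begin{equation}\label{sites}
\TV(x^\flat+\iota y)=2\theta\lambda s+2\theta\sum_j(|y'_j|-\lambda)_++\sqrt2\,\theta\|Hy''\|_1,
\end{equation}
and the last term is at least $\kappa n\|y''\|$.

Let $J$ be the orthogonal projection onto constant images, and let $B=\cL^{1/2}$, with pseudoinverse $B^+$. The map $Y=B\iota/\sqrt8$ is an isometry, and $JY=0$. Given $V$, put $V_0=V\cap e_1^\perp$ and $y^0=P_Ve_1/\|P_Ve_1\|^2$. The first coordinate of $y^0$ is $1$, and $P_{V_0}=P_V-y^0(y^0)^T/\|y^0\|^2$. With $\delta=1/(3n^2)$, define
$$P=I-J-YP_{V_0}Y^T,\qquad \cK=J+\delta PB,\qquad f=\cK(x^\flat+\iota y^0).$$
The operator $P$ is an orthogonal projection. Since $\|PB\|\le3$ and $PBJ=JPB=0$, the matrix $\cK$ is doubly stochastic.

\emph{Step 2: simulating the queries.} For every $\gamma=\mu/\beta>0$,
$$\cW_\beta=\gamma J+B(I+\gamma\delta^2P)B,\qquad \cW_\beta^{-1}=\gamma^{-1}J+B^+\Big(I-\frac{\gamma\delta^2}{1+\gamma\delta^2}P\Big)B^+ .$$
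So one product with $P_V$ gives $y^0$, a second gives $f$, and each query costs one more. From the output $x$, a last product gives
$$y=y^0+P_{V_0}Y^Td/\sqrt8,\qquad\text{where } d=B(x-x^\flat-\iota y^0).$$
This is a procedure of the kind in Lemma \ref{lem-hidden}.

We have $B(x-x^\flat-\iota y)=Pd$ and $\|\cK x-f\|\ge\delta\|Pd\|$. Hence
$$\Phi(x)\ge\TV(x^\flat+\iota y)-n\|Pd\|+\frac{\mu\delta^2}2\|Pd\|^2 .$$
Put $\omega=\kappa n/(200\sqrt s)$ and $\mu=2n^2/(\delta^2\omega)$. By \eqref{sites},
\begin{equation}\label{low}
\Phi(x)\ge2\theta\lambda s+\kappa n\|y''\|-\omega/4 .
\end{equation}
Suppose that $(v,0)\in V$ and $v_1=1$. Then $(v,0)-y^0\in V_0$, so $x^\flat+\iota(v,0)$ has zero residual after a constant is added. Therefore
\begin{equation}\label{high}
\Phi^*\le2\theta\lambda s+2\theta\sum_j(|v_j|-\lambda)_+ .
\end{equation}

\emph{Step 3: the two cases.} For a deterministic algorithm, take $\lambda=2$ and apply Lemma \ref{lem-hidden}(i). Then $\Phi^*\le4\theta s$ and $\Phi(x)-\Phi^*\ge\omega/2$.

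For a randomized algorithm, use Lemma \ref{lem-hidden}(ii) with $v=g/g_1$. Take $\lambda=10\Lambda$, where $\Lambda^2=2\log(2+3200s/\omega)$. We have $\Pr(|g_1|<1/10)\le1/10$ and $\mathbb E(|g_j|-\Lambda)_+\le e^{-\Lambda^2/2}$. By Markov's inequality and a union bound, with probability at least $7/10$,
$$\sum_j(|v_j|-\lambda)_+\le100\,s\,e^{-\Lambda^2/2}\qquad\text{and}\qquad\kappa n\|y''\|\ge\omega .$$
On this event, \eqref{low} and \eqref{high} give $\Phi^*\le220\,\theta\Lambda s$ and $\Phi(x)-\Phi^*\ge\omega/2$. By averaging, some fixed $V$ satisfies the first inequality and makes the second hold with probability at least $7/10$.

Replacing $(x,f,\mu)$ by $(ax,af,\mu/a)$ multiplies $\Phi$ by $a$. We can therefore scale the bound on $\Phi^*$ to equal $C$, by a factor independent of $V$, before running the algorithm. The error is then $\Omega(nC/k^{3/2})$ in the deterministic case and $\Omega(nC/(\Lambda k^{3/2}))$ in the randomized case. Finally, $\Lambda^2=O(\log(2/\epsilon))$ whenever $k\le(n/\epsilon)^{2/3}$. This proves (a) and (b).
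\end{proof}

For part (c) we follow Ouyang's idea \cite{ouyang} of querying the columns of the Hessian at the large coordinates. His result concerns the $\ell_1$ ball, so we give a proof for our composite objective. It uses an accelerated level method \cite{lan}, with a potential in the spirit of width reduction \cite{ckmst}.

\begin{proof}[Proof of part {\rm(c)}]
Since $n^2$ products determine $\cK$, it suffices to prove the bound $O((n/\epsilon)^{2/3})$. Fix $\beta=n^2/(\epsilon C)$. By \eqref{sandwich}, we need $z$ with $F(z)-F^*\le\epsilon C/2$. A value and gradient of $q$ cost $O(1)$ queries, and so do the two columns of $M$ that belong to one pixel.

For a set $S$ of pixels, put $M_S=M_{\cdot S}(M_{SS})^+M_{S\cdot}\succeq0$. The Schur complement form $d^T(M-M_S)d$ is the minimum of $(d-e)^TM(d-e)$ over all $e$ supported on $S$. It therefore lies in $[0,\|d_{S^c}\|^2]$. Hence the convex function
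$$F_{w,S}(z)=\|z\|_1+q(w)+\langle\nabla q(w),z-w\rangle+\frac\beta2(z-w)^TM_S(z-w)$$
satisfies
\begin{equation}\label{model}
F_{w,S}(z)\le F(z)\le F_{w,S}(z)+\frac\beta2\|(z-w)_{S^c}\|^2 .
\end{equation}

Suppose that $F(z_0)-F^*\le\Delta\le\beta C^2$. Put $N=\lceil(32\beta C^2/\Delta)^{1/3}\rceil$, $\sigma=C/N$ and $\lambda=F(z_0)-\Delta/2$. Let $h(a)=|a|^2/2$ for $|a|\le\sigma$, and $h(a)=\sigma|a|-\sigma^2/2$ otherwise. Define
$$\psi_S(z)=\sum_ph(z(p))+\sigma\sum_{p\in S}|z(p)| .$$

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1: One stage of the level method.}\\
Start with $S=\emptyset$, $\cC=\{z:\|z\|_1\le C\}$ and $v_0=0$. For $t=1,\ldots,N$:\\
{\bf Step 1.} Set $w_t=(1-1/N)z_{t-1}+v_{t-1}/N$.\\
{\bf Step 2.} Replace $\cC$ by $\cC\cap\{F_{w_t,S}\le\lambda\}$. If $\cC$ is empty, return $z_0$. Otherwise let $v$ minimize $\psi_S$ on $\cC$.\\
{\bf Step 3.} If $|v(p)|>\sigma$ for some $p\notin S$, add one such $p$ to $S$ and go to Step 2.\\
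{\bf Step 4.} Set $v_t=v$, $S_t=S$ and $z_t=(1-1/N)z_{t-1}+v_t/N$.\\
Return $z_N$.
}}
\medskip

While $\cC$ is nonempty, the potential $\min_{\cC}\psi_S$ is nondecreasing and lies in $[0,2\sigma C]$. Let $b(a,a')=h(a)-h(a')-\langle\nabla h(a'),a-a'\rangle\ge0$. Optimality of $v$ in Step 2 gives
\begin{equation}\label{breg}
\psi_S(u)\ge\psi_S(v)+\sum_pb(u(p),v(p))\qquad(u\in\cC).
\end{equation}
If $|v(p)|>\sigma$, then $b(u(p),v(p))+\sigma|u(p)|\ge\sigma^2/2$. So each addition in Step 3 raises the potential by at least $\sigma^2/2$, unless $\cC$ becomes empty. There are at most $4N+1$ additions, and the stage uses $O(N)$ queries.

If $\cC$ becomes empty, then $F^*>\lambda$, since otherwise $z^*$ would remain in $\cC$. In that case $F(z_0)-F^*<\Delta/2$. Otherwise let $d_t=\|(v_t-v_{t-1})_{S_t^c}\|^2$. Outside $S_t$, both $v_t$ and $v_{t-1}$ lie in the quadratic region of $h$. By \eqref{breg}, iteration $t$ raises the potential by at least $d_t/2$, so $\sum_td_t\le4\sigma C$. Since $z_t-w_t=(v_t-v_{t-1})/N$, convexity and \eqref{model} give
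$$F(z_t)-\lambda\le\Big(1-\frac1N\Big)(F(z_{t-1})-\lambda)+\frac{\beta d_t}{2N^2}.$$
Therefore $F(z_N)-\lambda\le\Delta/(2\mathrm e)+2\beta C^2/N^3\le\Delta/4$. In both cases the returned point has gap at most $3\Delta/4$.

By \eqref{three}, one step of \eqref{sam} from zero has gap at most $\beta C^2/2$. Starting there, we repeat the stage, multiplying $\Delta$ by $3/4$ each time, until $\Delta\le\epsilon C/2$. The costs are bounded by a geometric series with sum $O((\beta C/\epsilon)^{1/3})=O((n/\epsilon)^{2/3})$.
\end{proof}

\section{Conclusions}\label{sec5}
Exact solves do not make the worst-case iteration count for TV deblurring independent of the image size. At a fixed relative accuracy, and up to a logarithmic factor, the symmetric AM algorithm has exponent $1$ in $n$. The exponent cannot fall below $2/3$ for general query algorithms, where $2/3$ is attained. Nor can it fall below $2/3$ on periodic color blurs, for splitting computations with bounded gain and penalties $\beta\le\mu$.

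Two questions remain. We do not know whether Theorem \ref{thm-color} has an analogue for grayscale convolutions, since our construction relies on the coupling of channels. We also do not know whether a splitting computation can attain the exponent $2/3$.

\end{document}
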